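# Learning Read-Once Functions over Threshold Bases: A Dichotomy That Ends at Fibonacci Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read-once functions over a finite basis of monotone threshold functions can be identified with polynomially many membership and subcube identity queries. The basis of all such functions requires $\Theta(2^n/\sqrt n)$ queries, because a majority gate can conceal one exceptional vector. We ask whether this is the only source of hardness, and whether anything lies between the two extremes. We show that a projection closed threshold basis has complexity $\Theta(2^n/\sqrt n)$ if it contains arbitrarily large gates of this kind, and $O((2-\varepsilon)^n)$ otherwise. If, for even one $s$, all its $s$-variable gates have integer weights below the Fibonacci number $F_s$, then the second case is polynomial. This condition is sharp. With weights at most $F_s$, we construct bases of complexity $2^{(1+o(1))\rho(n)}$ for every concave $\rho$ that grows faster than $\log n$ and slower than $n$.

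**Contents.** 1 Introduction · 2 Preliminaries · 3 Learning threshold functions and formulae · 4 Infinite threshold bases · 5 Open problems · Appendix

## 1 Introduction

Suppose that a sealed device with $n$ inputs is wired as a tree of weighted voting gates. We have the catalogue of gates, but not the wiring. We may set all the inputs and read the output, or set some of them and ask whether the output is already decided. How does the number of experiments needed to identify the device depend on the catalogue?

Chistikov and Voronenko [8] found two kinds of behaviour. Every finite catalogue of monotone threshold gates needs polynomially many experiments. The complete catalogue needs at least $\binom{n}{\lfloor n/2\rfloor}$. The reason is that a small change in the weights of a majority gate changes its value on a single vector, which can be anywhere in the middle layer of the cube. This suggests two questions:

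- (i) If a catalogue avoids this particular trick, must it be easy?
- (ii) Can a catalogue be neither polynomial nor exponential?

We show that the answers depend on how large the weights are allowed to be, and that they change exactly at the Fibonacci numbers. Below them, the trick is the only obstacle and no intermediate complexity exists. At them, every concave exponent between $\log n$ and $n$ occurs.

Section 2 contains definitions, and section 3 reviews earlier work. In subsection 4.1 we define the three sequences of gates that govern the answer. In subsection 4.2 we bound the complexity of learning a formula in terms of the complexity of checking one gate. Subsection 4.3 contains the central argument, which locates a vector where two gates disagree when both avoid the trick. In subsection 4.4 we construct bases of intermediate complexity. The main results, Theorems 9 and 10, are derived in subsection 4.5.

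These results also bear on the third open problem of [8], which asks which infinite threshold bases are polynomial. Theorem 9 answers it by forbidden projections for every basis that omits some alternating chain $x_1\lor(x_2\land(x_3\lor\cdots))$. For the remaining bases we have only the less explicit criterion of Theorem 4.

## 2 Preliminaries

### 2.1 Basic definitions

All functions in this paper are monotone Boolean functions. We identify a vector with the set of positions of its ones. A *projection* $f_\pi$ of $f$ is obtained by substituting constants for some variables according to a partial assignment $\pi$. The other variables are *free*. A variable is *essential* if $f$ depends on it, and *fictitious* otherwise. The *dual* of $f$ is $f^*(x)=\overline{f(\overline x)}$.

The minimal true and maximal false vectors of $f$ are called *extremal*. We use two simple facts.

- **(E1)** A monotone function $g\ne f$ differs from $f$ on some extremal vector of $f$.
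- **(E2)** A subcube on which $f$ is constant contains at most one extremal vector. Hence a function with a decision tree of $N$ leaves has at most $N$ extremal vectors.

A *threshold function* is defined by $f(x)=1\Leftrightarrow w(x)\ge\theta$, where $w(x)=\sum w_ix_i$ and the *weights* $w_i$ are non-negative reals. Its dual can be represented with the same weights.

A *threshold basis* is a set $\mathfrak B$ of threshold functions that contains the constants and is closed under projections, renaming variables and adding fictitious variables. Its members are called *gates*. A function is *read-once over* $\mathfrak B$ if it has a formula over $\mathfrak B$ in which no variable occurs twice. Once constants are available, the closure conditions do not change the class of read-once functions.

### 2.2 Exact identification and checking

A *membership query* returns the value of the unknown function $f$ on a given vector. A *subcube identity query* tells whether a given projection $f_\pi$ is constant. For monotone $f$, its answer is determined by the values at the bottom and the top of the subcube.

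Let $L_{\mathfrak B}(n)$ be the least worst-case number of queries of these two types with which a deterministic algorithm identifies a function of $x_1,\dots,x_n$ that is read-once over $\mathfrak B$. Fictitious variables are allowed. We count queries only and make no claim about running time.

Let $t_{\mathfrak B}(n)$ be the least $t$ such that every $n$-variable gate is distinguished from all other $n$-variable gates of $\mathfrak B$ by its values on some set of at most $t$ vectors. Such a set is a *checking test*. Since fictitious variables can be added, $t_{\mathfrak B}$ is non-decreasing.

## 3 Learning threshold functions and formulae

### 3.1 The two known extremes

Angluin, Hellerstein and Karpinski [3] identified read-once functions over $\{\land,\lor\}$ with polynomially many membership queries. Bshouty, Hancock, Hellerstein and Karpinski [6] extended this to symmetric threshold gates. With subcube identity queries, $O(n^{l+2})$ queries suffice for gates of fan-in at most $l$. This was proved in [8] for a class of bases that includes the finite threshold ones, and by Chistikov [7] for all finite bases.

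The opposite extreme is described by the following two results.

**Theorem A** (Chistikov and Voronenko [8]). *Let $k=\lfloor n/2\rfloor$. Let $\mathcal C_n$ consist of the function $[x_1+\dots+x_n\ge k+1]$ and all functions obtained from it by changing the value on one vector with $k$ ones. These are threshold functions, and identifying a member of $\mathcal C_n$ takes at least $\binom nk$ membership and subcube identity queries.*

**Theorem B** (Hansel [10]). *A monotone function of $n$ variables can be identified with $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ membership queries.*

### 3.2 Single threshold functions

Abboud et al. [2] showed that one threshold function with weights in $\{0,\dots,W\}$ can be identified with $n^{O(W^5)}$ membership queries. Abasi, Abdi and Bshouty [1] improved this to $n^{O(W)}$. Their first round queries neighbourhoods of the vectors $0^i1^j0^k$, which makes it the closest precedent for the tests in subsection 4.3. These bounds are polynomial only for constant weights.

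Anthony, Brightwell and Shawe-Taylor [4] studied tests that distinguish a function from all threshold functions, and showed that nested functions have $n+1$ extremal vectors. Lozin et al. [14] characterized nested functions among threshold functions by forbidden projections. In our problem the alternatives are restricted to the basis as well.

### 3.3 From checking to identification

Suppose that every hypothesis, inside or outside a class, can be confirmed or refuted on a small set of vectors. Then the class can be learnt by repeatedly testing the majority vote of the remaining candidates. This method is due to Moshkov [16] and Hegedüs [11]; see also Hellerstein et al. [12]. We use it in Theorem 4. The minimal projection argument in Lemma 12 also comes from this line of work.

## 4 Infinite threshold bases

### 4.1 Definitions and problem setting

Let $K_s(x_1,\dots,x_s,y_1,\dots,y_s)$ be true on all vectors with at least $s+1$ ones, on the vector $x=\mathbf 1$, $y=\mathbf 0$, and nowhere else. This is a member of $\mathcal C_{2s}$. Its dual $K_s^*$ is true on the vectors with at least $s$ ones, except for one vector with exactly $s$ ones. The *alternating chain* of length $s$ is
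$$D_s=x_1\lor(x_2\land(x_3\lor(\cdots x_s))).$$
In each of the three sequences, every function is a projection of the next.

Let $W_{\mathfrak B}(n)$ be the least $W$ such that every $n$-variable gate has a representation with weights in $\{0,\dots,W\}$. Put $F_1=F_2=1$ and $F_{n+1}=F_n+F_{n-1}$. The following fact is classical in threshold logic; we include its short proof.

**Claim 1.** *The weights of $D_s$ satisfy $w_i>w_{i+2}+\dots+w_s$ for $i\le s-2$. Consequently, $W_{\mathfrak B}(s)<F_s$ implies $D_s\notin\mathfrak B$.*

*Proof.* Fix the earlier variables so that the chain starts at $x_i$. If it starts with $\lor$, compare the true vector $100\dots0$ with the false vector $001\dots1$. If it starts with $\land$, compare $110\dots0$ with $011\dots1$. This proves the inequality. Integer weights also satisfy $w_{s-1},w_s\ge1$. The identity $F_j=1+F_1+\dots+F_{j-2}$ now gives $w_{s+1-j}\ge F_j$ by induction. ∎

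**Claim 2.** *If a threshold basis contains all $K_s$ or all $K_s^*$, then $L_{\mathfrak B}(n)=\Theta(2^n/\sqrt n)$.*

*Proof.* By duality, consider the first case. Take a large $s$ and substitute ones for some $x_i$ and zeros for some $y_i$ in $K_s$. Up to renaming, this gives every member of $\mathcal C_n$ that has an exceptional vector. Substituting $x_1=0$, $y_1=1$ in such a member of $\mathcal C_{n+2}$ gives the symmetric member of $\mathcal C_n$. Apply Theorems A and B. ∎

It remains to study bases that contain neither $K_s$ nor $K_s^*$ for some $s$.

### 4.2 Formulae and single gates

The next lemma is proved in the Appendix. The constants in this subsection do not depend on the basis.

**Lemma 3.** *Let $\mathfrak B$ be a threshold basis and $f$ any monotone function of $n$ variables. There is a set of $O(n^5t_{\mathfrak B}(n))$ vectors such that every read-once function over $\mathfrak B$ that agrees with $f$ on this set equals $f$.*

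**Theorem 4.** *For every threshold basis,*
$$\tfrac12\,t_{\mathfrak B}(n)\le L_{\mathfrak B}(n)=O(n^7\,t_{\mathfrak B}(n)).$$

*Proof.* Run an optimal algorithm on a gate. Its answers are determined by at most $2L_{\mathfrak B}(n)$ values, which form a checking test. This gives the lower bound.

Every non-constant read-once function has a formula without constants or unary gates. There are $n^{O(n)}$ trees for such formulae, each of total fan-in less than $2n$. There are $2^{O(k^2)}$ threshold functions of $k$ variables [17]. So there are $2^{O(n^2)}$ candidates.

Let $f$ be the pointwise majority of the candidates consistent with the answers so far, with ties resolved to 1. It is monotone. Query the set given for $f$ by Lemma 3. If all answers agree with $f$, the unknown function is $f$. Otherwise at least half of the candidates are eliminated. The process ends after $O(n^2)$ rounds. ∎

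### 4.3 Upper bounds for bases without $K_s$ and $K_s^*$

Fix $s\ge2$ and a threshold function $f$ with weights $w_1\ge\dots\ge w_n$ and threshold $\theta$. A *window* of a vector $p$ is a sequence of positions $i_1<\dots<i_{4s+1}$ such that $p$ has ones in the first $2s$ of them, zeros in the other $2s+1$, and
$$w_{i_1}\le(1+1/s)\,w_{i_{4s+1}}.$$

**Lemma 5** (window lemma). *Let $g\ne f$ be monotone. Suppose that neither $f$ nor $g$ has $K_s$ or $K_s^*$ as a projection. Then they differ on an extremal vector of $f$ that has no window.*

*Proof.* By (E1), there is a lexicographically first extremal vector $p$ of $f$ with $g(p)\ne f(p)$. Suppose that $p$ has a window. Divide its positions, from left to right, into four sets $A_0,A,B,B_0$ of size $s$ and a last position $e$. Thus $p$ has ones on $A_0\cup A$ and zeros on the rest of the window.

*Step 1.* Put $q=p$ if $f(p)=1$, and $q=p\cup\{e\}$ otherwise. Since $p$ is extremal, $f(q)=1$. We claim that
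$$f\big((q\setminus A)\cup B\big)=1.\tag{1}$$
If not, exchange the elements of $A$ for those of $B$ one at a time. For some intermediate vector $q'$ and some $a\in A$, $b\in B$,
$$w(q')\ge\theta>w(q')-(w_a-w_b).$$
Fix the variables outside $A_0\cup B_0$ as in $q'$, and evaluate this projection on $S\subseteq A_0\cup B_0$.

- It is true on $S=A_0$.
- It is true if $|S|\ge s+1$, because $w(S)\ge(s+1)w_e\ge s\,w_{i_1}\ge w(A_0)$.
- It is false if $|S|=s$ and $S\ne A_0$, because each exchange from $A_0$ to $B_0$ loses weight at least $w_a-w_b$.
- It is false if $|S|<s$, because $S$ lies in a set of the preceding kind.

So the projection is $K_s$, a contradiction. This proves (1).

*Step 2.* Let $f'$ and $g'$ be the projections obtained by fixing the variables outside $A\cup B$ as in $p$. We show that $f'$ is symmetric.

Suppose $f(p)=1$. Sets of size at least $s$ weigh at least $w(B)$, so they are true by (1). Smaller sets weigh at most $w(A)-\min_{a\in A}w_a$, so they are false by the minimality of $p$.

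Suppose $f(p)=0$. Sets of size at most $s$ weigh at most $w(A)$, so they are false. Larger sets weigh at least $w(B)+w_e$, so they are true by (1). Hence
$$f'(S)=\begin{cases}[\,|S|\ge s\,]&\text{if }f(p)=1,\\ [\,|S|\ge s+1\,]&\text{if }f(p)=0.\end{cases}\tag{2}$$

*Step 3.* We show that $g'(S)=f'(S)$ whenever $A\not\subseteq S$. Let $x$ be the full vector corresponding to $S$, and let $a$ be the first position of $A\setminus S$. Then $x$ agrees with $p$ before $a$, while $x_a=0$ and $p_a=1$.

Suppose $f(x)=1$ and $g(x)=0$. Any minimal true vector of $f$ below $x$ precedes $p$ and is false for $g$. This contradicts the choice of $p$.

Suppose $f(x)=0$ and $g(x)=1$. Change the zeros of $x$ after position $a$ to ones, one at a time from right to left. The final vector contains $(p\cup B)\setminus\{a\}$, which is true for $f$ by (2), since $2s-1\ge s+1$. Let $x'$ be the last false vector in this process. Raising its rightmost zero makes it true, and its other zeros have at least that weight. So $x'$ is a maximal false vector of $f$. It precedes $p$ and is true for $g$, again a contradiction.

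*Step 4.* We know that $g'(A)\ne f'(A)$. Every proper superset of $A$ is true for $g'$. Indeed, if $f(p)=0$ then $g'(A)=1$. If $f(p)=1$, the superset contains an $s$-set other than $A$, which is true by Step 3.

Thus $g'$ differs from (2) exactly at $A$. It is $K_s$ if $f(p)=0$ and $K_s^*$ if $f(p)=1$, contrary to the assumption. ∎

We now count the vectors that the window lemma leaves to be tested.

**Lemma 6.** *The number of extremal vectors of $f$ without a window is*

*(a) $O((2-\varepsilon)^n)$ for some $\varepsilon=\varepsilon(s)>0$;*

*(b) $O(n^{10s^3})$ if $D_s$ is not a projection of $f$.*

*The constants depend only on $s$.*

*Proof.* (a) Take $m=\lfloor n/(4s+1)\rfloor$ disjoint groups of $4s+1$ consecutive positions. Call a group *tight* if its first weight is at most $1+1/s$ times its last.

A vector without a window avoids the pattern $1^{2s}0^{2s+1}$ on each tight group. If at least $m/2$ groups are tight, there are at most $2^n(1-2^{-4s-1})^{m/2}$ such vectors.

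Otherwise, number the non-tight groups from the left and take the first positions of groups $1,s+1,2s+1,\dots$. This gives $r\ge m/(2s)$ positions. Since $(1+1/s)^s\ge2$, each of their weights is more than twice the next. For any values of the other variables, the true vectors on these positions therefore form a final segment of the lexicographic order. Such a projection has a decision tree with at most $r+1$ leaves. By (E2), $f$ has at most $(r+1)2^{n-r}$ extremal vectors. Both bounds have the required form.

(b) Let $p$ be an extremal vector without a window. Divide it into *runs*, that is, maximal intervals of equal bits. Choose a position in each run, and let $u_1\ge\dots\ge u_R$ be their weights.

Any $8s+2$ consecutive runs contain $2s$ runs of ones followed by $2s+1$ runs of zeros. Since there is no window, $u_j>(1+1/s)u_{j+8s+1}$. For the odd number $\Delta=8s^2+2s+1$, it follows that $u_j>2u_{j+\Delta}$.

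Suppose $R\ge s\Delta+2$. Choose $j\in\{1,2\}$ so that run $j+s\Delta$ consists of the bit $f(p)$. Let $z_0,\dots,z_s$ be the chosen variables in runs $j,j+\Delta,\dots,j+s\Delta$, with weights $v_0,\dots,v_s$. Their values in $p$ alternate, and
$$v_i-(v_{i+1}+\dots+v_s)>v_s\qquad(i<s).\tag{3}$$
Flipping $z_s$ changes the value of $f$ at $p$, so $|w(p)-\theta|\le v_s$.

Fix all other variables as in $p$. By (3), the value of this projection is $z_i$ for the first $i<s$ at which the input differs from $p$. If there is no such $i$, the value is $z_s$. This is a chain on $s+1$ variables with alternating operations, and it has $D_s$ as a projection.

Hence $R\le s\Delta+1$. There are $O(n^{s\Delta})$ vectors with so few runs, and $s\Delta\le10s^3$. ∎

### 4.4 Bases of intermediate complexity

Fix integers $2\le b_1\le b_2\le\cdots$ and put
$$r(n)=\max\{r: b_1+\dots+b_r\le n\}.$$
*Level* $i$ consists of variables $c_i,a_{i,1},\dots,a_{i,m_i}$, where $m_i=b_i-1$. Its *score* is
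$$\sigma_i=m_ic_i+a_{i,1}+\dots+a_{i,m_i}-m_i .$$
The score vanishes on exactly two assignments, $10\dots0$ and $01\dots1$, which we call *ties*.

For $\tau\in\{0,1\}^r$, define a function $G_\tau$ on the first $r$ levels. If some score is non-zero, the first such score decides: $G_\tau=1$ if it is positive, and $G_\tau=0$ if it is negative. If all levels are tied, then $G_\tau=1$ exactly when $(c_1,\dots,c_r)=\tau$.

Let $\mathfrak G$ consist of all projections of all $G_\tau$, with variables renamed and fictitious variables added at will.

We first describe these projections. An *$\lor$-step* on $x$ is the instruction "if $x=1$, output 1". An *$\land$-step* is "if $x=0$, output 0". A level is *intact* if all its variables are free. Any other level acts in one of the following ways.

- If $c$ is fixed to 1, it outputs 1 when some fixed $a_j$ is 1. Otherwise it performs $\lor$-steps on the free $a_j$.
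- If $c$ is fixed to 0, it outputs 0 when some fixed $a_j$ is 0. Otherwise it performs $\land$-steps on the free $a_j$.
- If $c$ is free and all fixed $a_j$ are 0, it performs an $\land$-step on $c$, then $\lor$-steps on the free $a_j$.
- If $c$ is free and all fixed $a_j$ are 1, it performs an $\lor$-step on $c$, then $\land$-steps on the free $a_j$.
- If $c$ is free and both constants occur, it performs an $\lor$-step on $c$ and then outputs 0.

In each case at most one tie remains possible. So every $n$-variable member of $\mathfrak G$ is computed by a *list* of steps and $k\le r(n)$ intact levels, on disjoint variables. The list ends either with a constant or with a test that the intact levels have prescribed ties.

**Lemma 7.** *The set $\mathfrak G$ is a threshold basis. If $b_1\ge10$, then $W_{\mathfrak G}(n)\le F_n$ for all $n\ge1$.*

*Proof.* Read a list backwards. We maintain an affine form $\ell$ with non-negative integer weights and an integer constant term, together with integers $U,V\ge0$. The invariant is that $-V\le\ell\le U-1$ on all inputs, and that an input reaching the current item has output 1 exactly when $\ell\ge0$.

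For the final constant 1, start with $\ell=0$ and $(U,V)=(1,0)$. For the constant 0, take $\ell=-1$ and $(U,V)=(0,1)$. For the final test, take $\ell=\sum e_i-k$ and $(U,V)=(1,k)$. Here the sum is over the intact levels, with $e_i=c_i$ if $\tau_i=1$ and $e_i=a_{i,1}$ otherwise.

With $\lambda=\max(U,V)$, the following updates preserve the invariant.

| Item | New form | New $(U,V)$ |
|---|---|---|
| $\lor$-step on $x$ | $\ell+Vx$ | $(U+V,\ V)$ |
| $\land$-step on $x$ | $\ell+U(x-1)$ | $(U,\ U+V)$ |
| intact level $i$ | $\ell+\lambda\sigma_i$ | $(U+m_i\lambda,\ V+m_i\lambda)$ |

This proves the first assertion.

After a step, the larger of the two numbers is $U+V$ and the smaller is at most the old $\lambda$. Along consecutive steps, therefore, $\lambda_{j+1}\le\lambda_j+\lambda_{j-1}$. If $k=0$, then $\lambda_0=\lambda_1=1$, and the $j$th step uses a weight at most $\lambda_{j-1}\le F_j\le F_n$.

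Now let $k\ge1$ and $\varphi=(1+\sqrt5)/2$. Initially $\lambda\le k\le2^{k-1}$. An intact level multiplies $\lambda$ by $b_i$. A maximal group of $j$ consecutive steps multiplies it by at most $F_{j+2}\le2\varphi^j$, and there are at most $k+1$ such groups. No weight exceeds the final value of $\lambda$, which is at most
$$\varphi^n\prod_{i\text{ intact}}4b_i\varphi^{-b_i}\le\varphi^{n-2}\le F_n .$$
Here we used $4b\le\varphi^{b-2}$ for $b\ge10$. ∎

**Lemma 8.** $\ \tfrac12(2^{r(n)}-1)\le L_{\mathfrak G}(n)=O(n^8\,2^{r(n)})$.

*Proof.* Let $r=r(n)$. Define $G$ by the same rule as $G_\tau$, but with value 0 whenever all $r$ levels are tied. The $2^r$ functions $G_\tau$ each differ from $G$ on one assignment to these levels, and the assignments are distinct. An adversary answering according to $G$ forces $2^r-1$ membership queries. A subcube identity query can be replaced by two of them, which gives the lower bound.

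For the upper bound, unfold a list into a decision tree. On each branch that reaches it, a step produces one leaf and one continuing branch. An intact level produces $2m_i$ leaves and two continuing branches: read $c_i$, then read the $a_{i,j}$ until the tie is broken. The tree has at most $(n+1)2^r$ leaves. By (E1) and (E2), $t_{\mathfrak G}(n)\le(n+1)2^r$. Apply Theorem 4. ∎

### 4.5 The dichotomy and its exact limit

**Theorem 9.** *Let $\mathfrak B$ be a threshold basis.*

*(a) If $\mathfrak B$ contains all $K_s$ or all $K_s^*$, then $L_{\mathfrak B}(n)=\Theta(2^n/\sqrt n)$. Otherwise $L_{\mathfrak B}(n)=O((2-\varepsilon)^n)$ for some $\varepsilon>0$.*

*(b) Suppose that $\mathfrak B$ omits some alternating chain. In particular, this holds if $W_{\mathfrak B}(s)<F_s$ for at least one $s$. Then $L_{\mathfrak B}(n)$ is polynomially bounded in the second case of (a).*

*Proof.* The first case is Claim 2. In the second case, choose $s\ge2$ so large that $K_s,K_s^*\notin\mathfrak B$. In (b), also require $D_s\notin\mathfrak B$; the condition on weights allows this by Claim 1.

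The basis is projection closed, so Lemma 5 applies to any two gates. The extremal vectors of a gate that have no window therefore form a checking test for it. Lemma 6 bounds $t_{\mathfrak B}(n)$, and Theorem 4 bounds $L_{\mathfrak B}(n)$. In (a), the factor $n^7$ is absorbed by decreasing $\varepsilon$. In (b), we obtain $O(n^{10s^3+7})$. ∎

The strict inequality in (b) cannot be relaxed.

**Theorem 10.** *Let $\rho$ be an increasing concave bijection of $[0,\infty)$ with $\rho(n)/\log n\to\infty$ and $\rho(n)/n\to0$. There is a threshold basis $\mathfrak B$ such that $W_{\mathfrak B}(n)=F_n$ for all $n\ge1$ and*
$$L_{\mathfrak B}(n)=2^{(1+o(1))\rho(n)}.$$

*Proof.* The inverse $\psi$ of $\rho$ is convex, so the numbers $b_i=10+\lceil\psi(i)-\psi(i-1)\rceil$ are non-decreasing. They satisfy
$$\psi(r)\le b_1+\dots+b_r\le\psi(r)+11r .$$
The left inequality gives $r(n)\le\rho(n)$. The right one, applied to $r(n)+1$, gives for large $n$
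$$r(n)+1>\rho\big(n-11(\rho(n)+1)\big)\ge(1-o(1))\rho(n),$$
by concavity. Take $\mathfrak B=\mathfrak G$. Lemma 8 gives the stated complexity, and Lemma 7 gives $W_{\mathfrak B}(n)\le F_n$. A strict inequality for any $n$ would contradict Theorem 9. ∎

For example, the complexities $n^{(1+o(1))\log n}$ and $2^{(1+o(1))\sqrt n}$ both occur. Taking all $b_i=10$ gives an exponential basis, of complexity $2^{n/10}$ up to a polynomial factor, that omits $K_s$ and $K_s^*$ for large $s$.

As an application, consider bases specified by a stock of real weights.

**Corollary 11.** *Let $S$ be a set of positive reals bounded away from zero and infinity. Let $\mathfrak B$ consist of all threshold functions with weights in $S\cup\{0\}$. Then $L_{\mathfrak B}(n)$ is polynomially bounded if $S$ is finite, and is $\Theta(2^n/\sqrt n)$ if $S$ is infinite.*

*Proof.* An infinite $S$ contains, for each $s$, numbers $\beta<\alpha\le(1+1/s)\beta$. Weights $\alpha$ on the $x_i$, weights $\beta$ on the $y_i$ and threshold $s\alpha$ represent $K_s$.

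Conversely, take any representation of $K_s$ with $s\ge3$. Let $\alpha$ be the least weight of an $x_i$ and $\beta$ the greatest weight of a $y_i$. Exchanging these two variables makes the exceptional vector false, so $\alpha>\beta$. The resulting false vector weighs at least $(s-1)\alpha+\beta$. The true vector consisting of all $y_i$ and the lightest $x_i$ weighs at most $\alpha+s\beta$. Hence
$$1<\alpha/\beta<(s-1)/(s-2).$$
For finite $S$ and large $s$ this is impossible, so $K_s$ and its dual are omitted. So is $D_s$, which needs at least $s/2$ distinct weights by Claim 1. Apply Theorem 9. ∎

## 5 Open problems

Three questions remain.

1. Lemma 8 realizes the exponential rates $2^{1/b}$ for integers $b\ge2$, and Theorem 9 describes the bases of rate 2. Is every number in $(1,2)$ the limit of $L_{\mathfrak B}(n)^{1/n}$ for some threshold basis?
2. For bases omitting $K_s$, $K_s^*$ and $D_s$, our polynomial has degree $O(s^3)$. Is $O(s)$ enough?
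3. The algorithm of Theorem 4 takes a majority vote over exponentially many candidates. Can the polynomial case of Theorem 9 be achieved in polynomial time?

## Appendix

Here we prove Lemma 3. Write $t=t_{\mathfrak B}(n)$.

Let $f$ be a monotone function whose variables $X$ are all essential. A non-empty set $Y\subseteq X$ is a *module* if $f=C(h(Y),X\setminus Y)$ for some functions $C$ and $h$. Equivalently, all non-constant projections of $f$ with free variables $Y$ coincide. Denote this common projection by $f^Y$. One can take $h=f^Y$, and $f^Y$ depends on all of $Y$.

We use two classical results.

**Theorem C** (modular decomposition; Kuznetsov [13], Birnbaum and Esary [5]; see [15]). *The union and the intersection of two intersecting modules are modules. There is a rooted tree with leaves $X$ whose internal vertices have at least two children and are labelled $\land$, $\lor$ or "prime", with the following properties. Write $X_v$ for the set of leaves below $v$, and $f^v$ for $f^{X_v}$.*

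1. *The modules are exactly the sets $X_v$ and the non-empty unions of sets $X_c$ over children $c$ of one vertex labelled $\land$ or $\lor$.*
2. *A vertex $v$ has label $\circ\in\{\land,\lor\}$ if and only if $f^v=f_1\circ f_2$ for functions of disjoint non-empty sets of variables. In this case $f^v$ is obtained by applying $\circ$ to the functions of its children, and no child has label $\circ$.*

In particular, a module that meets $X_v$ either contains $X_v$ or is contained in it. We call 1 the *neutral* value for $\land$, and 0 the neutral value for $\lor$.

**Theorem D** (Davies [9]; see [7, Proposition 2]). *If $f$ has at least two variables, all essential, then there are a variable $y$ and a constant $b$ such that $f|_{y=b}$ depends on all the remaining variables.*

**Lemma 12** (gate lemma). *For every function $H$ of at most $n$ variables, there is a set of at most $2t$ vectors such that every gate agreeing with $H$ on it equals $H$.*

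*Proof.* If $H\in\mathfrak B$, take its checking test. Otherwise take a projection $H'\notin\mathfrak B$ with the fewest free variables. Substituting 0 and 1 for one of them gives two gates. A gate agreeing with $H$ on their two checking tests would have $H'$ as a projection, which is impossible. ∎

**Lemma 13** (module lemma). *Let $f_0=f|_{y=b}$ be as in Theorem D. There is a set of $O(n^2)$ vectors with the following property. If a monotone $g$ agrees with $f$ on it and $g|_{y=b}=f_0$, then $g$ has no fictitious variables and every module of $g$ is a module of $f$.*

*Proof.* Include two vectors showing that $y$ is essential.

If $Y$ is not a module of $f$, there are non-constant projections $f(\cdot,z)$ and $f(\cdot,z')$ on $Y$ and a vector $x$ with $f(x,z)=0$, $f(x,z')=1$. The values on $(x,z)$, $(\mathbf 1,z)$, $(x,z')$ and $(\mathbf 0,z')$ then show that $Y$ is not a module of $g$ either.

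Use the tree of $f_0$. Include these four vectors for each of the following sets that is not a module of $f$:
$$X_v,\qquad X_v\cup\{y\},\qquad X_c\cup X_{c'},\qquad (X_v\setminus X_c)\cup\{y\}.$$
Here $v$ is any vertex and $c,c'$ are its children. Thus a listed set that is a module of $g$ is a module of $f$.

Let $M\ne\{y\}$ be a module of $g$. Then $N=M\setminus\{y\}$ is a module of $f_0$. If $N=X_v$ for some $v$, then $M$ is listed. Otherwise $N$ is a union of at least two, but not all, children of a vertex $v$ labelled $\circ\in\{\land,\lor\}$.

If $y\notin M$, then $g^M=f_0^M$. So $X_c\cup X_{c'}$ is a module of $g$, and hence of $f$, for any two children inside $M$. Taking unions shows that $M$ is a module of $f$.

If $y\in M$, write $g=C(g^M,X\setminus M)$. Substituting $y=b$ gives $f_0=C(f_0^N,X\setminus M)$. So $g$ is obtained from $f_0$ by replacing $f_0^N$ with $g^M$. For each child $c$ of $v$ outside $N$, the set $(X_v\setminus X_c)\cup\{y\}$ is therefore a module of $g$, and hence of $f$. The intersection of these sets is $M$. ∎

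From now on, vertices belong to the tree of $f$. For disjoint modules $Y_1,Y_2$, say that $Y_1$ *beats* $Y_2$ if there are vectors $x,x'$ that agree outside $Y_1\cup Y_2$ and satisfy
$$(f^{Y_1},f^{Y_2},f)(x)=(1,0,1),\qquad (f^{Y_1},f^{Y_2},f)(x')=(0,1,0).$$
Call such a pair a *witness*.

**Lemma 14** (comparison lemma). *There is a set of $O(n^4)$ vectors that contains a witness whenever $Y_1$ beats $Y_2$ and $Y_i\subsetneq X_{d_i}$ for vertices $d_1,d_2$ with $X_{d_1}\cap X_{d_2}=\emptyset$.*

*Proof.* A *port* is either a vertex $c$, or an ordered pair $(c,c')$ of children of a vertex $w$ labelled $\land$ or $\lor$. A vector *respects* the port $(c,c')$ if it is neutral on $X_w\setminus(X_c\cup X_{c'})$. Every vector respects a port of the first kind. For each ordered pair of ports, with first vertices $c_1,c_2$, include a witness that $X_{c_1}$ beats $X_{c_2}$ which respects both ports, if there is one.

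Let $x,x'$ witness that $Y_1$ beats $Y_2$. If $Y_i=X_c$, choose the port $c$. Otherwise $Y_i$ is a union of some, but not all, children of a vertex $w$ with $X_w\subseteq X_{d_i}$. Choose a child $c$ inside $Y_i$ and a child $c'$ outside it. In both vectors, fill $X_c$ with the value of $f^{Y_i}$, fill $X_{c'}$ with the value of $f^{X_w\setminus Y_i}$, and make the rest of $X_w$ neutral. This preserves the values of $f^w$ and $f$.

The modified pair is a witness for the chosen ports, so some such witness was included. On vectors respecting these ports, $f^{Y_i}=f^{c_i}$. The included pair therefore witnesses that $Y_1$ beats $Y_2$. ∎

*Proof of Lemma 3.* It suffices to treat functions without fictitious variables. In the general case, use the set for the essential variables twice, with the fictitious variables all 0 and all 1. Monotonicity then determines the remaining values.

We use induction on $n$. The case $n\le1$ is trivial, and each step adds $O(n^3t+n^4)$ vectors. The plan is to find polynomially many subcubes such that any remaining wrong formula collapses to a single wrong gate on one of them.

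**The test.** For each vertex $u$, fix an assignment $z_u$ outside $X_u$ that turns $f$ into $f^u$.

Let $v$ be a proper descendant of $u$, and let $E$ be either empty or a set $X_d$. Let $Z$ consist of $E$ and the variables that become fictitious when $E$ is set to 0. A *side vertex* is a vertex off the path from $u$ to $v$ whose parent lies on this path and is not $v$. Define a partial assignment $\pi=\pi(u,v,E)$ as follows.

- It equals $z_u$ outside $X_u$, and 1 on $X_v$.
- If a side vertex $c$ has a parent labelled $\land$ or $\lor$, then $\pi$ takes the parent's neutral value on $X_c$.
- If the parent is prime, choose a minimal true vector of $f^c$ that is zero on $Z$. Let $\pi$ equal this vector on $X_c$, except that one of its ones is left free. If there is no such vector, let $\pi$ be 0 on $X_c$.

Choose $y,b$ by Theorem D. The test consists of:

1. the inductive set for $f|_{y=b}$, extended by $y=b$;
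2. the sets of Lemmas 13 and 14;
3. for each vertex $u$, the extension of $z_u$ by zeros, and for each child $c$ of an $\land$-vertex $u$, the extension of $z_u$ by zeros on $X_c$ and ones on $X_u\setminus X_c$;
4. the set of Lemma 12 for each of the $O(n^3)$ projections $f_\pi$, placed in the corresponding subcube;
5. the complements of the vectors obtained by applying items 2–4 to $f^*$ and the dual basis.

Suppose that $g\ne f$ is read-once over $\mathfrak B$ and agrees with $f$ on the test. By item 1, $g|_{y=b}=f|_{y=b}$, so Lemma 13 applies.

**A lowest wrong gate.** Take a formula for $g$ without constants or unary gates. The variables of each subformula form a module of $g$, hence of $f$. Choose a minimal subformula whose variable set $Y$ satisfies $g^Y\ne f^Y$. Let $\gamma$ be its top gate, with weights $\omega_1,\dots,\omega_k$. Call the variable sets $Y_1,\dots,Y_k$ of its inputs *blocks*. By minimality, $g^{Y_i}=f^{Y_i}=:h_i$. Thus
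$$g^Y=\gamma(h_1,\dots,h_k),\qquad f^Y=\Phi(h_1,\dots,h_k)$$
for a monotone $\Phi\ne\gamma$. Since $g$ agrees with $f$ on the witnesses of Lemma 14, we have:

**(W)** If blocks $Y_i,Y_j$ lie properly inside two disjoint sets $X_d,X_{d'}$ and $Y_i$ beats $Y_j$, then $\omega_i>\omega_j$.

By (E1) and item 5, we may pass to duals if necessary and assume that $\gamma(\alpha)=0$ for a minimal true vector $\alpha$ of $\Phi$. Let $a$ be the assignment to $Y$ that fills each $Y_i$ with $\alpha_i$. We speak of *0-blocks* and *1-blocks* accordingly. Both kinds occur, because $\Phi(\mathbf0)=0$ and $\gamma(\mathbf1)=1$. The minimality of $\alpha$ gives:

**(M)** If a module $M\subseteq Y$ contains a 1-block, then $f^M(a)=1$, and filling this block with zeros turns both $f^M$ and $f^Y$ to 0.

Call a vertex $d$ *split* if $X_d\subseteq Y$ and $X_d$ is not contained in one block. Then $X_d$ is a union of at least two blocks. A split vertex is *mixed* if $a$ is non-constant on $X_d$. It is *null* if $a$ is zero on $X_d$ and its label is not $\lor$.

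**Choosing the path.** No two mixed vertices $d,d'$ have disjoint leaf sets. Suppose they do. Fix the variables outside $Y$ so that $f$ becomes $f^Y$, and fix $Y\setminus(X_d\cup X_{d'})$ as in $a$. By (M), the projection is $f^d\land f^{d'}$.

Take 0-blocks $Y_i\subset X_d$ and $Y_j\subset X_{d'}$. Fixing $X_{d'}\setminus Y_j$ as in $a$ makes $f^{d'}$ identically 1, and a suitable assignment to $X_d\setminus Y_i$ turns $f^d$ into $h_i$. So $Y_i$ beats $Y_j$. By symmetry $Y_j$ beats $Y_i$, contradicting (W).

Let $u$ be the lowest vertex with $Y\subseteq X_u$. The mixed vertices lie on one path descending from $u$. Take the lowest of them, or $u$ if there is none. It has a child $v$ with $X_v\subseteq Y$ on which $a$ is identically 1.

For the path from $u$ to $v$, the assignment $a$ is constant on each side vertex inside $Y$. It is non-constant on $X_w\cap Y$ for each path vertex $w\ne v$.

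**Choosing $E$.** We choose $E$ so that $a$ is zero on $E$ and $Z$ contains the leaves of every null vertex. If there is no null vertex, take $E=\emptyset$. Otherwise let $Y_i$ have the greatest weight $\omega_i$ among blocks inside null vertices. Let $d$ be the highest null vertex containing $Y_i$, and put $E=X_d$.

Setting $X_d\setminus Y_i$ to 0 makes $f^d$ identically 0. Otherwise $f^d=h_i\lor f^d|_{Y_i=\mathbf0}$, and $d$ would have label $\lor$.

Every null vertex $d'$ has its leaves inside $X_d$ or disjoint from it. Suppose that in the second case some variable of $X_{d'}$ remains essential when $X_d$ is set to 0. Then an assignment that is zero on $X_d$ turns $f$ into $f^{d'}$. For any block $Y_j\subset X_{d'}$, it can be extended to turn $f$ into $h_j$. By the preceding paragraph, changing $Y_i$ does not affect this projection. So $Y_j$ beats $Y_i$, and (W) contradicts the choice of $Y_i$. Thus $X_{d'}\subseteq Z$.

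**Realizing $\alpha$.** Put $\pi=\pi(u,v,E)$. Each free variable lies in a side vertex $c$ with a prime parent, and $X_c\subseteq Y$. Give it the constant value of $a$ on $X_c$, and call the resulting vector $a'$. We claim that $h_i(a')=\alpha_i$ for every block.

A block that meets $X_v$ is a 1-block. It either lies in $X_v$ or is a union of $v$ and some of its siblings, which are then neutral. In both cases its value on $a'$ is 1.

Every other block lies within the side children of one path vertex $w$. There are four cases.

- *The label of $w$ is $\land$.* By (M), $f^{X_w\cap Y}(a)=1$. So $a$, like $a'$, is 1 on all side children of $w$ inside $Y$.
- *The label of $w$ is $\lor$.* The child of $w$ on the path has value 1 on $a$. By (M), our block is therefore a 0-block. The vector $a'$ is zero on it.
- *The vertex $w$ is prime, and the block lies in a side child $c$ on which $a$ is 1.* Then $X_c$ is a union of 1-blocks, and $f^c$ is the conjunction of their functions by (M). Since $a$ is zero on $E$, (M) also shows that $f^c$ is a projection of $f|_{E=\mathbf 0}$. So $X_c$ is disjoint from $Z$. Hence $f^c(a')=1$, and every block in $X_c$ has value 1.
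- *The vertex $w$ is prime, and the block lies in a side child $c$ on which $a$ is 0.* Then $f^c(a')=0$. This settles the cases where $X_c$ is a block or contains no free variable. Otherwise $c$ is split and $X_c\not\subseteq Z$, so $c$ is not null and has label $\lor$. Its split children are null, so $a'$ is zero on them. Every other block in $X_c$ is a union of children of $c$, and has value 0 because $f^c(a')=0$.

This proves the claim.

**The contradiction.** Outside $Y$, the assignment $\pi$ consists of $z_u$ and neutral values. It turns $f$ into $f^Y$, and it turns $g$ into $g^Y$ or a constant. This constant cannot be 1, because item 3 contains a false vector that agrees with $\pi$ outside $Y$. Since $\Phi(\alpha)=1$ and $\gamma(\alpha)=0$, we obtain
$$f(a')=1,\qquad g(a')=0.$$

Each block contains at most one free variable of $\pi$, so each $h_i$ becomes a constant or a variable. Thus $g_\pi$ is a constant or a projection of $\gamma$, up to renaming and fictitious variables. In particular, $g_\pi\in\mathfrak B$. Item 4 and Lemma 12 now give $g_\pi=f_\pi$, although these functions differ at $a'$. This contradiction completes the proof. ∎
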